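\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\lo}{\underline{l}}
\newcommand{\hi}{\overline{l}}
\newtheorem{assj}{Assumption}
\newtheorem{lemj}{Lemma}
\newtheorem{thmj}{Theorem}
\newtheorem{corj}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remj}{Remark}
\newcommand{\pb}{\noindent\textbf{Proof.} }
\newcommand{\pe}{\hfill\rule{4pt}{8pt}}

\begin{document}
\title{Nash Equilibrium Seeking Over Directed Graphs\\ with the Fewest States and Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: In this paper, we determine how many scalar signals the players of a strongly monotone game must keep and broadcast to reach the Nash equilibrium over a directed graph. The algorithm of Tang, Yi, Zhang, and Liu uses $2N$ at each of the $N$ players. We obtain the same exponential convergence whenever every group of players receives at least as many scalars as there are decisions outside the group. One more state per player removes the need to know the graph. If a single group violates this condition, then every continuous time-invariant algorithm with ultimately bounded trajectories has, on some game, a steady-state error above an explicit constant. This holds for any number of private states, even when each player seeks only its own decision. On almost all digraphs, the least number of states per player is three.

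\section{Introduction}

Nash equilibrium seeking is a basic task in networks of self-interested agents. The cost of each player depends on the decisions of all the others, but in a large network a player hears only from a few neighbors. The missing information has to be supplied by auxiliary dynamics. The dimension of these dynamics determines how many integrators each player runs and how many channels it occupies.

The standard solution lets each player estimate the whole decision profile by a consensus rule \cite{ye2017,gadjov2019}. Tang, Yi, Zhang, and Liu \cite{tang2020} proved that such a rule converges exponentially over any strongly connected digraph once it is combined with a proportional gain and an estimator of the left null vector of the Laplacian. With $N$ players and scalar decisions, every player keeps and broadcasts $2N$ states. Other works treat discrete time over directed or time-varying graphs \cite{bianchi2020dir,bianchi2020tv}, faster rates \cite{tatarenko2025}, and observer-based designs \cite{cao2026}. They also keep an estimate of all $N$ decisions at every player.

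This growth with $N$ is a recognized obstacle to scalability \cite{bianchi2022end}, and two remedies have been studied. The first uses special structure of the game, such as aggregative costs \cite{koshal2016} or sparse coupling \cite{salehi2018,bianchi2022end}. In the general framework of \cite{bianchi2022end}, a player still holds a copy of every decision that enters its cost, so no state is saved in a fully coupled game. The second compresses the messages \cite{chen2023,ren2026}. Each transmission becomes short, but every player retains its full estimate and adds memory for the compressor.

Motivated by these observations, this paper asks for the least dimensions with which general strongly monotone games can be solved over a given digraph. We start from the main theorem of \cite{tang2020} and improve it as follows.
\begin{itemize}
\item We reach the same conclusion for the same games with $m_i$ states at player $i$, for any integers $m_i$ satisfying a cut condition (Theorem~\ref{thm:known}). For scalar decisions, $2N$ is replaced by $N-1$ on every strongly connected digraph, by $\lceil (N-1)/k\rceil$ on $k$-connected ones, and by $3$ on almost all digraphs. With one further state, a player needs to know only its own neighbors in the graph (Theorem~\ref{thm:unknown}).
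\item We prove that the cut condition is necessary, even for approximate equilibrium seeking, in a large class of nonlinear algorithms (Theorem~\ref{thm:lower}). The players may have any number of private states and may use their whole cost functions. None of them is required to estimate the decision of another.
\end{itemize}

The design sends linear combinations of decisions in place of copies. This idea comes from network coding \cite{ahlswede2000}, and our use of generic coefficients follows \cite{koetter2003}; see \cite{sundaram2008} for related linear iterations over the reals. The cut inequalities are those of Courtade and Wesel \cite{courtade2014} for delivering all packets to all nodes. Their necessity is immediate there, because every node has to learn everything. In a game it is not, and it is even false for quadratic games (Remark~\ref{rem:quadratic}). Our proof combines an indistinguishability argument, as in the work on message space dimension \cite{mount1974,abelson1980,jordan1987}, with a degree obstruction in the spirit of \cite{brockett1983,krasnoselskii1984}. The new step is to choose the game as a continuous function of the state and signals of one group of players. To our knowledge, the exact dimension requirement of Nash equilibrium seeking was not known before.

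Section~\ref{sec:pre} collects the tools and Section~\ref{sec:form} states the problem. The algorithms and the lower bound are in Section~\ref{sec:main}. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

This section fixes the notation and recalls the standard facts used below.

\subsection{Analysis and topology}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the maximum norm, $A^\dagger$ for the pseudoinverse, and $D^+$ for the upper right Dini derivative. A map $\Phi$ is $\omega$-strongly monotone if $(a-b)^\top(\Phi(a)-\Phi(b))\ge\omega\|a-b\|^2$ for all $a,b$.

Let $\Omega\subset\R^d$ be a closed ball or cube, and let $\Phi\colon\Omega\to\R^d$ be continuous with no zero on the boundary $\mathrm{bd}\,\Omega$. If the Brouwer degree $\deg(\Phi,\Omega)$ is nonzero, then $\Phi$ has a zero. The degree is unchanged by homotopies without boundary zeros, by enlarging $\Omega$ without adding zeros, and by taking a product with an identity map on a cube centered at the origin. Permuting variables or components changes at most its sign \cite{deimling1985}.

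Every open cover of a compact subset of $\R^d$ has a finite, relatively open refinement in which no point lies in more than $d+1$ sets \cite{hurewicz1941}. By Tietze's theorem, a continuous $[0,1]$-valued function on a closed subset of $\R^d$ has a continuous $[0,1]$-valued extension to $\R^d$.

\subsection{Graph theory}

Let $\cG=(\cN,\mathcal E)$ be a digraph without self-loops on $\cN=\{1,\dots,N\}$, $N\ge2$. An edge $(j,i)$ means that $i$ hears $j$. Put
\[
\cN_i=\{j\mid(j,i)\in\mathcal E\},\qquad \overline{\cN}_i=\cN_i\cup\{i\},\qquad U_i=\cN\setminus\overline{\cN}_i .
\]
For $S\subset\cN$, let $\partial S=(\bigcup_{i\in S}\cN_i)\setminus S$ be the set of outside nodes heard by $S$. For numbers $m_i$ and vectors $x_i$, we write $m(S)=\sum_{i\in S}m_i$ and $x_S=\mathrm{col}(x_i)_{i\in S}$. For $k<N$, the digraph is $k$-connected if it is strongly connected after the removal of any set of fewer than $k$ nodes.

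Menger's theorem \cite{bang2009} states that the largest number of vertex-disjoint directed paths from one vertex set to another equals the least size of a vertex set meeting all such paths.

\section{Problem formulation}\label{sec:form}

Consider $N$ agents, where agent $i$ chooses $z_i\in\R^{n_i}$, $n_i\ge1$, to minimize $J_i(z_i,z_{-i})$. Let $n=n(\cN)$. A profile $z^*\in\R^n$ is a Nash equilibrium if $z_i^*$ minimizes $J_i(\cdot,z_{-i}^*)$ for each $i$. The pseudogradient is $F(z)=\mathrm{col}(\nabla_iJ_i(z))_{i\in\cN}$. We fix $0<\lo\le\hi$ and keep the assumptions of \cite{tang2020} on the game.

\begin{assj}\label{ass:convex}
Each $J_i$ is of class $C^2$, and it is strictly convex and radially unbounded in $z_i$ for fixed $z_{-i}$.
\end{assj}
\begin{assj}\label{ass:mono}
The map $F$ is $\lo$-strongly monotone and $\hi$-Lipschitz.
\end{assj}

These games form a convex set $\mathbb G$. Each has a unique Nash equilibrium, which is the zero of $F$. The Lipschitz condition on the extended pseudogradient in \cite{tang2020} follows from Assumption~\ref{ass:mono}, since each $\nabla_iJ_i$ is $\hi$-Lipschitz.

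For $n_i=1$ and edge weights $a_{ij}>0$, the algorithm of \cite{tang2020} is
\begin{align}\label{eq:tang}
\begin{split}
\dot{\mathbf z}^i&=-\alpha\xi_i^i\sum\nolimits_{j\in\cN_i}a_{ij}(\mathbf z^i-\mathbf z^j)-R_i\nabla_iJ_i(\mathbf z^i),\\
\dot{\boldsymbol\xi}^i&=-\sum\nolimits_{j\in\cN_i}a_{ij}(\boldsymbol\xi^i-\boldsymbol\xi^j),\qquad \boldsymbol\xi^i(0)=R_i,
\end{split}
\end{align}
where $\mathbf z^i,\boldsymbol\xi^i\in\R^N$ and $R_i$ is the $i$th unit vector. By Theorem~2 of \cite{tang2020}, every $\mathbf z^i$ converges exponentially to $z^*$ if $\cG$ is strongly connected and $\alpha>(\hi^2/\lo+\hi)/\lambda_2'$. Here $\lambda_2'$ is the algebraic connectivity of a rebalanced graph.

To compare all possible dimensions, we consider algorithms of the form
\begin{align}\label{eq:general}
\dot x_i=f_i(x_i,y_{\cN_i};J_i),\qquad y_i=g_i(x_i;J_i),\qquad z_i=h_i(x_i,y_{\cN_i};J_i),
\end{align}
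with state $x_i\in\R^{d_i}$ and broadcast signal $y_i\in\R^{m_i}$. The maps of agent $i$ may depend on the whole function $J_i$, on $\cG$, and on $\lo,\hi$, but not on the other cost functions.

\begin{defn}\label{def:regular}
Algorithm \eqref{eq:general} is regular if the following hold on the convex hull of any finitely many games in $\mathbb G$.
\begin{enumerate}
\item[(a)] The maps $f_i,g_i,h_i$ are jointly continuous in all their arguments.
\item[(b)] From each initial state, the closed loop has a unique solution on $[0,\infty)$. There is a $\varrho$, common to these games and to all initial states, such that $\limsup_{t\to\infty}\|x(t)\|\le\varrho$.
\end{enumerate}
\end{defn}

Our goal is to find all $(m_1,\dots,m_N)$ for which a regular algorithm reaches the Nash equilibrium of every game in $\mathbb G$, and to do so with $y_i=x_i$. The answer is the following condition.

\begin{assj}\label{ass:cut}
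For every nonempty $S\subsetneq\cN$,
\begin{align}\label{eq:cut}
m(\partial S)\ge n(\cN\setminus S).
\end{align}
\end{assj}

This implies strong connectivity. Conversely, on every strongly connected digraph it holds with $m_i=n-1$. Thus no graph covered by \cite{tang2020} is lost.

\section{Main result}\label{sec:main}

We first design the algorithm for a known digraph and then add an estimator of the digraph. After that, we prove that Assumption~\ref{ass:cut} cannot be weakened.

\subsection{Known graph}

Taking $S=\cN\setminus\{i\}$ in \eqref{eq:cut} shows that $r_i=m_i-n_i\ge0$. In these terms, \eqref{eq:cut} reads
\begin{align}\label{eq:cut2}
r(\partial S)\ge n\big(\cN\setminus(S\cup\partial S)\big),
\end{align}
which also holds trivially for $S=\cN$. Agent $i$ keeps and broadcasts its decision $z_i$ and a vector $w_i\in\R^{r_i}$. They evolve by
\begin{align}\label{eq:alg}
\begin{split}
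\dot z_i&=-\nabla_iJ_i(\mathbf z^i),\\
\dot w_i&=-\alpha\Big[w_i-\sum\nolimits_{j\in\cN_i}(K_{ij}w_j+B_{ij}z_j)\Big].
\end{split}
\end{align}
Let $K=[K_{ij}]$ and $B=[B_{ij}]$, with zero blocks for $j\notin\cN_i$, and suppose $\|K\|\le1/2$. For constant $z$, the vector $w$ tends to $Cz$ with $C=(I-K)^{-1}B$. We split the rows heard by agent $i$ as
\[
(Cz)_{\cN_i}=C_iz_{U_i}+\widehat C_iz_{\overline{\cN}_i}.
\]
The estimate $\mathbf z^i\in\R^n$ in \eqref{eq:alg} is a static function of the signals available to agent $i$:
\begin{align}\label{eq:decode}
\mathbf z^i_{\overline{\cN}_i}=z_{\overline{\cN}_i},\qquad \mathbf z^i_{U_i}=C_i^\dagger\big(w_{\cN_i}-\widehat C_iz_{\overline{\cN}_i}\big).
\end{align}
We call $(K,B)$ \emph{admissible} if $\|K\|\le1/2$ and every $C_i$ has full column rank. If $U_i=\emptyset$, there is no condition on $C_i$ and we put $\|C_i^\dagger\|=0$. The next lemma adapts the polynomial argument of \cite{koetter2003}.

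\begin{lemj}\label{lem:code}
Suppose Assumption~\ref{ass:cut} holds. Then almost every pair $(K,B)$ with the above zero pattern and $\|K\|\le1/2$ is admissible.
\end{lemj}
\pb Fix $i$ with $U_i\ne\emptyset$ and form an auxiliary digraph. Its vertices are the scalar coordinates of $z_j$ for $j\in U_i$, called sources, and those of $w_j$ for $j\ne i$. The coordinates of $w_j$ with $j\in\cN_i$ are called targets. Whenever $j\in\cN_k$ and $k\ne i$, we draw an edge from each vertex of agent $j$ to each coordinate of $w_k$.

Let $X$ be a vertex set meeting all paths from sources to targets. We claim that $|X|\ge n(U_i)$. Call a $w$-coordinate live if a path avoiding $X$, possibly of length zero, leads from it to a target. Let $S$ consist of $i$ and all agents that own a live coordinate.

If $j\in\partial S$, each coordinate of $w_j$ is a target or has an edge to a live coordinate. It is not live itself, so it belongs to $X$. Next, let $j\in U_i\cap(S\cup\partial S)$. Then $j$ is heard by the owner of a live coordinate. For $j\in\partial S$, this is because $j\notin\cN_i$. For $j\in S$, it is because a live coordinate of $j$ is not a target and thus has a live successor. Hence all coordinates of $z_j$ belong to $X$. By \eqref{eq:cut2},
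\[
|X|\ge r(\partial S)+n\big(U_i\cap(S\cup\partial S)\big)\ge n(U_i).
\]

Menger's theorem now gives $n(U_i)$ disjoint paths from the sources to targets. Set the entries of $(K,B)$ to one on the edges of these paths and to zero elsewhere. Then $K$ is nilpotent, and the rows of $C_i$ indexed by the endpoints form a permutation matrix. So the corresponding minor of $\mathrm{adj}(I-K)B$ is a nonzero polynomial in the free entries of $(K,B)$. The product of these polynomials over $i$ vanishes only on a null set. Since $I-K$ is invertible for $\|K\|\le1/2$, the lemma follows.
\pe

\medskip
For an admissible pair, choose positive numbers $\kappa$ and $\chi$ with
\[
\kappa^2\ge\sum\nolimits_{i=1}^N\|C_i^\dagger\|^2,\qquad \chi\ge\kappa\|C\|.
\]

\begin{thmj}\label{thm:known}
Suppose Assumptions~\ref{ass:convex} and \ref{ass:mono} hold. Let $(K,B)$ be an admissible pair, which exists under Assumption~\ref{ass:cut}. Let $0<\rho<\lo$ and
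\begin{align}\label{eq:gain}
\alpha\ge2\rho+2\chi\Big(\frac{\hi^2}{\lo-\rho}+\hi\Big).
\end{align}
Then $(z^*,Cz^*)$ is a globally exponentially stable equilibrium of \eqref{eq:alg}--\eqref{eq:decode}, and $\|\mathbf z^i(t)-z^*\|=O(\exp(-\rho t))$ for every $i\in\cN$.
\end{thmj}
\pb The right-hand side is globally Lipschitz, so solutions exist for all time. Let $e=w-Cz$. Since $C_i^\dagger C_i=I$, equation \eqref{eq:decode} gives $\mathbf z^i_{U_i}-z_{U_i}=C_i^\dagger e_{\cN_i}$. Hence $\sum_i\|\mathbf z^i-z\|^2\le\kappa^2\|e\|^2$. The system becomes
\[
\dot z=-F(z)-\Delta,\qquad \dot e=-\alpha(I-K)e-C\dot z,
\]
where $\Delta=\mathrm{col}(\nabla_iJ_i(\mathbf z^i)-\nabla_iJ_i(z))_{i\in\cN}$.

Put $u=\|z-z^*\|$ and $v=\kappa\|e\|$. Then $\|\Delta\|\le\hi v$ and $\|\dot z\|\le\hi(u+v)$. Strong monotonicity and $e^\top(I-K)e\ge\|e\|^2/2$ yield
\[
D^+u\le-\lo u+\hi v,\qquad D^+v\le-\frac{\alpha}{2}v+\chi\hi(u+v).
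\]
Let $V=u+\gamma v$ with $\gamma=(\lo-\rho)/(\chi\hi)$. By \eqref{eq:gain},
\[
D^+V\le-\rho u-\Big(\frac\alpha2-\chi\hi-\frac{\chi\hi^2}{\lo-\rho}\Big)\gamma v\le-\rho V .
\]
The function $V$ is a norm of $(z-z^*,w-Cz^*)$, and $\|\mathbf z^i-z^*\|\le u+v$. Both claims follow.
\pe

\begin{remj}
As in \cite{ye2017}, a fast linear system feeds a slower gradient play. Compared with \eqref{eq:tang}, every agent still obtains the whole equilibrium, but it has only $m_i$ states and needs no special initialization. The rate can be made arbitrarily close to the rate $\lo$ guaranteed by full-information gradient play. The algorithm is regular because $\|z^*\|\le\|F(0)\|/\lo$. We count states and signals, not the constant coefficients, which do not depend on the game. The number $2\chi$ takes the place of $1/\lambda_2'$ and may be larger; Corollary~\ref{cor:random} bounds it on random digraphs.
\end{remj}

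\subsection{Unknown graph}

The coefficients above depend on $\cG$. We now assume that agent $i$ knows only its label, the set $\cN_i$, its cost, the dimensions $(n_j,m_j)_{j\in\cN}$, and $\lo,\hi,\rho$. In place of the $N$-dimensional estimator in \eqref{eq:tang}, we use one scalar whose digits carry out flooding of the edge list.

Define bits $\beta_{i,(\tau,j,k)}$ for $\tau,j,k\in\{1,\dots,N\}$. Let $\beta_{i,(1,j,k)}=1$ exactly when $k=i$ and $j\in\cN_i$, and let
\begin{align}\label{eq:flood}
\beta_{i,(\tau,j,k)}=\max\Big\{\beta_{i,(1,j,k)},\ \max_{i'\in\cN_i}\beta_{i',(\tau-1,j,k)}\Big\},\qquad \tau\ge2 .
\end{align}
By induction, this bit is one exactly when $(j,k)\in\mathcal E$ and a path of length less than $\tau$ leads from $k$ to $i$. On a strongly connected digraph, the bits with $\tau=N$ therefore list $\mathcal E$. Number the triples by $s=1,\dots,N^3$ in order of increasing $\tau$, and write $\beta_i=(\beta_{i,s})_s$.

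For a binary word $\beta$, let $I_s(\beta)$ be the closed interval with center $\sum_{s'\le s}4^{-s'}\beta_{s'}$ and radius $\frac25 4^{-s}$. Words that differ in their first $s$ bits give disjoint intervals. We can thus fix a Lipschitz function $\pi_s\colon\R\to[0,1]$ equal to $\beta_s$ on $I_s(\beta)$ for every $\beta$. The estimator is
\begin{align}\label{eq:est}
\dot\xi_i=-\xi_i+\sum\nolimits_{s=1}^{N^3}4^{-s}\,\Gamma_{i,s}(\xi_{\cN_i}),\qquad \xi_i\in\R .
\end{align}
Here $\Gamma_{i,s}=\beta_{i,s}$ if $\tau=1$. Otherwise $\Gamma_{i,s}$ is the right-hand side of \eqref{eq:flood} with each bit $\beta_{i',s'}$ of a neighbor replaced by $\pi_{s'}(\xi_{i'})$.

\begin{lemj}\label{lem:est}
From any initial state of \eqref{eq:est}, we have $\xi_i(t)\in I_s(\beta_i)$ for all $i$ and $s$ after a finite time.
\end{lemj}
\pb We use induction on $s$. Suppose that the claim holds for all smaller indices, which is vacuous for $s=1$. Each $\Gamma_{i,s'}$ uses only bits of index less than $s'$. So after a finite time $\Gamma_{i,s'}=\beta_{i,s'}$ for all $s'\le s$. The sum in \eqref{eq:est} then stays in $[c,c+4^{-s}/3]$, where $c$ is the center of $I_s(\beta_i)$. The distance from $\xi_i(t)$ to this interval tends to zero. The interval lies in the interior of $I_s(\beta_i)$, which completes the induction.
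\pe

\medskip
Only finitely many digraphs on $\cN$ satisfy Assumption~\ref{ass:cut}. Fix a common rule that assigns to each of them an admissible pair and a gain satisfying \eqref{eq:gain}. For example, take the first admissible pair in an enumeration of the rational ones.

Agent $i$ now lets its coefficients $\alpha,K_{ij},B_{ij},C_i^\dagger,\widehat C_i$ be bounded Lipschitz functions of $\xi_i$. Suppose the last $N^2$ bits of a word $\beta$ list one of these digraphs, with the correct set $\cN_i$. On $I_{N^3}(\beta)$, the functions take the values assigned to that digraph. Between such intervals they are interpolated linearly, and beyond the outermost ones they are constant.

\begin{thmj}\label{thm:unknown}
Suppose Assumptions~\ref{ass:convex}--\ref{ass:cut} hold. Algorithm \eqref{eq:alg}, \eqref{eq:decode}, \eqref{eq:est} with these coefficients has $m_i+1$ states at agent $i$, whose rule depends on $\cG$ only through $\cN_i$. From every initial state, $\|\mathbf z^i(t)-z^*\|=O(\exp(-\rho t))$ for all $i\in\cN$.
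\end{thmj}
\pb The right-hand side is locally Lipschitz. It grows at most linearly because the coefficients are bounded, so solutions exist for all time. By Lemma~\ref{lem:est}, after a finite time all agents use exactly the coefficients assigned to $\cG$. Theorem~\ref{thm:known} applies from then on.
\pe

\begin{remj}
Unlike \eqref{eq:tang}, this algorithm needs neither a bound on $\lambda_2'$ nor prescribed initial values. Its purpose is to show that ignorance of the graph costs at most one state. Since \eqref{eq:est} needs $N^3$ digits of precision, in practice one would run \eqref{eq:flood} once, digitally, before the game starts.
\end{remj}

\subsection{Necessity of the cut condition}

Estimator \eqref{eq:est} packs a whole graph into one signal. We now show that no encoding of this or any other kind lets a regular algorithm get around \eqref{eq:cut}. The first lemma is classical (see \cite{krasnoselskii1984}), and we include its short proof.

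\begin{lemj}\label{lem:degree}
Let $f\colon\R^d\to\R^d$ be continuous. Suppose that the solutions of $\dot x=f(x)$ are unique, exist on $[0,\infty)$, and satisfy $\limsup_{t\to\infty}\|x(t)\|\le\varrho$. Then $\deg(f,\Omega)=\pm1$ for every ball or cube $\Omega$ whose interior contains $\{\|x\|\le\varrho\}$.
\end{lemj}
\pb By uniqueness, the semiflow $\varphi_t(x)$ is continuous. Let $O$ be the closed ball of radius $\varrho+1$ about the origin. For each compact set $E$, compactness gives a $T_E$ such that every solution starting in $E$ visits the interior of $O$ at some time in $[1,T_E]$. Hence solutions starting in $O$ remain in the compact set $E_0=\bigcup_{t\le T_O}\varphi_t(O)$.

It suffices to treat a ball $\Omega$ about the origin whose interior contains $E_0$. For $T=T_\Omega$ we have $\varphi_T(\Omega)\subset E_0$, so $x-\varphi_T(x)$ has degree one. No point of $\mathrm{bd}\,\Omega$ is stationary or periodic. Thus
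\[
\frac{x-\varphi_t(x)}{t}=-\frac1t\int_0^tf(\varphi_s(x))\,\mathrm ds,\qquad 0<t\le T,
\]
has no boundary zero. It extends continuously to $-f(x)$ at $t=0$, so $\deg(-f,\Omega)=1$.
\pe

\medskip
Next we define the functions from which the hard games are built. Let $k\ge1$ and $M\ge0$ be integers, and put $L=4(M+1)$. Fix a smooth $\psi\colon\R\to[0,1]$ with $\psi(t)=0$ for $|t|\ge1$, $\psi(t)+\psi(t-1)=1$ on $[0,1]$, and $|\psi'|\le2$. Let $\Theta$ be the cube of all arrays $\theta=(\theta_c)$ with $\theta_c\in[0,1]$ and $c\in\{0,\dots,L\}^k$. Define
\[
\phi_\theta(b)=\sum\nolimits_c\theta_c\prod\nolimits_{\nu=1}^k\psi(Lb_\nu-c_\nu),\qquad b\in\R^k .
\]
The product with index $c$ vanishes unless $\|b-c/L\|_\infty<1/L$. The products sum to one on $[0,1]^k$ and to at most one elsewhere. Each partial derivative of $\phi_\theta$ is a value of $L\psi'$ times a difference of two numbers in $[0,1]$. Therefore
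\begin{align}\label{eq:phi}
0\le\phi_\theta\le1,\qquad \|\nabla\phi_\theta\|\le8\sqrt k\,(M+1).
\end{align}

In the next lemma, $P=0$ will be the equilibrium equations of a group $S$, and $Q=0$ those of the other agents. They share only the variable $v_0$. The group has $q$ more unknowns than equations, one for each scalar that it receives.

\begin{lemj}\label{lem:main}
Let $q\ge0$ and $k=q+1$. Let $\Omega=\Omega_1\times\Omega_0\times\Omega_2$ be a closed cube with $\Omega_j\subset\R^{D_j}$ and $q\le D_0\le M$. Let
\[
P\colon\Omega_1\times\Omega_0\times\Theta\to\R^{D_1+D_0-q},\qquad Q\colon\Omega_0\times\Omega_2\times[0,1]^k\to\R^{D_2+q}
\]
be continuous. Suppose that for every $(\theta,b)$ the map $(P(v_1,v_0,\theta),Q(v_0,v_2,b))$ has no zero on $\mathrm{bd}\,\Omega$ and has nonzero degree. Put
\[
Z(v_0)=\{b\in[0,1]^k\mid Q(v_0,v_2,b)=0\text{ for some }v_2\in\Omega_2\}.
\]
Then there is a zero $(v_1,v_0,\theta)$ of $P$ such that $\phi_\theta$ takes both values $0$ and $1$ on $Z(v_0)$.
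\end{lemj}
\pb Suppose not. We will choose $\theta$ and $b$ as continuous functions of $(v_1,v_0)$ so that a small perturbation of $(P,Q)$ has no zero.

Let $Z_\nu(v_0)$ be the projection of $Z(v_0)$ on the $\nu$th axis. Call $v_0$ \emph{wide} if $Z_\nu(v_0)=[0,1]$ for some $\nu$. The graph of $Z$ is compact, so $\{v_0\mid t\in Z_\nu(v_0)\}$ is closed for each $t$ and $\nu$. Hence the set $\mathcal W$ of wide points is compact.

\emph{Step 1: there is a continuous $\sigma\colon\Omega_0\to\Theta$ with $P(v_1,v_0,\sigma(v_0))\ne0$ on $\Omega_1\times\mathcal W$.}

For $\omega\in\mathcal W$, let $\Theta_\omega$ be the compact set of those $\theta$ for which $\phi_\theta$ takes both values $0$ and $1$ on $Z(\omega)$. By our supposition, $P$ has no zero on $\Omega_1\times\{\omega\}\times\Theta_\omega$. So it has none on $\Omega_1\times O_\omega\times\Theta_\omega$ for some open neighborhood $O_\omega$ of $\omega$ in $\Omega_0$.

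Cover $\mathcal W$ by finitely many relatively open sets $O_j\subset O_{\omega_j}$, with no point in more than $M+1$ of them. Dividing a partition of unity by its pointwise maximum, we get continuous $\lambda_j\colon\mathcal W\to[0,1]$ that vanish outside $O_j$ and satisfy $\max_j\lambda_j=1$. Pick $b^j\in Z(\omega_j)$ and define on $\mathcal W$
\[
\sigma_c(v_0)=\max\{\lambda_j(v_0)\mid\|b^j-c/L\|_\infty<1/L\},
\]
where the maximum of the empty set is zero. Extend each $\sigma_c$ to $\Omega_0$ by Tietze's theorem.

Given $v_0\in\mathcal W$, take $j$ with $\lambda_j(v_0)=1$. Then $\phi_{\sigma(v_0)}(b^j)=1$. Moreover, $\phi_{\sigma(v_0)}$ vanishes outside the open cubes of side $4/L=1/(M+1)$ centered at the points $b^{j'}$ with $\lambda_{j'}(v_0)>0$. There are at most $M+1$ such cubes, so their projections on any axis do not cover $[0,1]$. Since $\omega_j$ is wide, $\phi_{\sigma(v_0)}$ vanishes somewhere on $Z(\omega_j)$. Thus $\sigma(v_0)\in\Theta_{\omega_j}$ and $v_0\in O_{\omega_j}$, which proves Step~1.

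\emph{Step 2: choice of $b$.}

Write $a=(v_1,v_0)\in\R^D$ with $D=D_1+D_0$, and $P'(a)=P(v_1,v_0,\sigma(v_0))$. Choose $\varepsilon>0$ such that $\|P'\|>\varepsilon$ on $\Omega_1\times\mathcal W$ and $\|(P,Q)\|>\varepsilon$ on $\mathrm{bd}\,\Omega\times\Theta\times[0,1]^k$. At a point of the compact set $A=\{a\mid\|P'(a)\|\le\varepsilon\}$, the component $v_0$ is not wide. So there is a $t\in[0,1]^k$ with
\begin{align}\label{eq:miss}
t_\nu\notin Z_\nu(v_0),\qquad\nu=1,\dots,k,
\end{align}
and the same $t$ works in a neighborhood of that point. By the Lebesgue number lemma, there is a $\delta>0$ such that each cube $E\subset\R^D$ of side $\delta$ has a vector $t^E\in[0,1]^k$ satisfying \eqref{eq:miss} throughout $E\cap A$.

For $\nu=1,\dots,k$, let $H_\nu$ be the set of points of $\R^D$ with some coordinate in $\delta(\mathbb Z+\nu/k)$. Its complement is a disjoint union of open cubes of side $\delta$. A point of $H=\bigcap_\nu H_\nu$ has $k$ different coordinates in these discrete sets. Thus $H$ is empty or a countable union of affine subspaces of dimension $D-k<D-q$. Its image under any polynomial map into $\R^{D-q}$ has measure zero.

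Approximate $P'$ by a polynomial map and subtract a small constant vector. We obtain $\widetilde P$ with $\|\widetilde P-P'\|\le\varepsilon$ on $\Omega_1\times\Omega_0$ and with no zero on $H$. The zero set $Y$ of $\widetilde P$ in $\Omega_1\times\Omega_0$ is a compact subset of $A\setminus H$. Hence, for small $\delta'>0$, the compact sets
\[
Y_\nu=\{a\in Y\mid\mathrm{dist}(a,H_\nu)\ge\delta'\},\qquad \nu=1,\dots,k,
\]
cover $Y$. For $a\in Y_\nu$, put $\hat b_\nu(a)=t^E_\nu$, where $E$ is the cube of $\R^D\setminus H_\nu$ containing $a$. This function is locally constant on $Y_\nu$, and we extend it by Tietze's theorem. The resulting continuous map $\hat b\colon\Omega_1\times\Omega_0\to[0,1]^k$ satisfies $\hat b(a)\notin Z(v_0)$ for all $a\in Y$, because $a\in Y_\nu$ implies $\hat b_\nu(a)\notin Z_\nu(v_0)$.

\emph{Step 3: contradiction.}

By Step~2, the map $(\widetilde P(a),Q(v_0,v_2,\hat b(a)))$ has no zero in $\Omega$, so its degree is zero. By the choice of $\varepsilon$, moving $\widetilde P$ linearly to $P'$ creates no boundary zero. Neither does the homotopy
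\[
\big(P(v_1,v_0,s\sigma(v_0)),\ Q(v_0,v_2,s\hat b(a))\big),\qquad 0\le s\le1,
\]
whose parameters stay in $\Theta\times[0,1]^k$. At $s=0$ the degree is nonzero by hypothesis, a contradiction.
\pe

\medskip
We can now state the lower bound. It does not involve the state dimensions $d_i$.

\begin{thmj}\label{thm:lower}
Suppose $\lo<\hi$ and \eqref{eq:cut} fails for some nonempty $S\subsetneq\cN$. Let $M=m(\cN)$. Then, for every regular algorithm, there are a game in $\mathbb G$ with $z^*\in[0,1]^n$ and a constant solution of the closed loop whose output $z$ satisfies
\[
\|z-z^*\|\ge\frac{\hi-\lo}{\hi+\lo}\cdot\frac{1}{16\sqrt n\,(M+1)} .
\]
\end{thmj}
\pb Let $q=m(\partial S)$ and $k=q+1$, so that $k\le n(\cN\setminus S)$. Let the $k\times n$ matrix $T$ select $k$ decision coordinates of agents outside $S$. Let the unit vector $\mathbf e\in\R^n$ select one decision coordinate of an agent $i_0\in S$. Put
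\[
l_0=\frac{\hi+\lo}{2},\qquad \eta=\frac{\hi-\lo}{\hi+\lo}\cdot\frac{1}{8\sqrt k\,(M+1)} .
\]
For $(\theta,b)\in\Theta\times[0,1]^k$, consider the game
\[
J_i(z)=\frac{l_0}{2}\|z_i\|^2-l_0\,z_i^\top\big[T^\top b+\eta\,\phi_\theta(Tz)\,\mathbf e\big]_i,\qquad i\in\cN,
\]
where $[\cdot]_i$ is the block of agent $i$. Since $Tz$ does not involve $z_{i_0}$,
\[
F(z)=l_0\big(z-T^\top b-\eta\,\phi_\theta(Tz)\,\mathbf e\big).
\]
By \eqref{eq:phi}, the map $F(z)-l_0z$ is $(\hi-\lo)/2$-Lipschitz, so the game belongs to $\mathbb G$. Its equilibrium is $z^*=T^\top b+\eta\,\phi_\theta(b)\,\mathbf e\in[0,1]^n$. The costs in $S$ depend only on $\theta$, and the other costs only on $b$. The dependence is affine, so Definition~\ref{def:regular} applies to the whole family.

The constant solutions of \eqref{eq:general} correspond to the zeros of
\[
\Phi(x,y)=\big(f(x,y),\ y-g(x)\big),
\]
where $f$ and $g$ stack the maps $f_i$ and $g_i$. Choose a cube $\Omega$ centered at the origin whose interior contains $(x,g(x))$ for all $\|x\|\le\varrho$ and all games of the family. The homotopies
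\[
\big(f(x,(1-s)y+sg(x)),\ y-g(x)\big)\quad\text{and}\quad\big(f(x,g(x)),\ y-(1-s)g(x)\big)
\]
have no zero on $\mathrm{bd}\,\Omega$ for $0\le s\le1$. They connect $\Phi$ to $(f(x,g(x)),y)$. By Lemma~\ref{lem:degree}, $\deg(\Phi,\Omega)=\pm1$ for every $(\theta,b)$.

Let $v_1=x_S$ and $v_0=y_{S\cup\partial S}$, and let $v_2$ collect the remaining variables. Let $P$ consist of the components of $\Phi$ that belong to agents in $S$, and $Q$ of the others. Then $P$ depends only on $(v_1,v_0,\theta)$ and has $d(S)+m(S)=D_1+D_0-q$ components. The map $Q$ depends only on $(v_0,v_2,b)$, and $q\le D_0\le M$.

Lemma~\ref{lem:main} gives two games $(\theta,b)$ and $(\theta,b')$ with $\phi_\theta(b)=0$ and $\phi_\theta(b')=1$, and a constant solution of each with the same $(v_1,v_0)$. In both, agent $i_0$ has the same cost, state, and incoming signals, hence the same output. But $\mathbf e^\top z^*$ is $0$ in the first game and $\eta$ in the second. In one of them the error is at least $\eta/2$, and $k\le n$ gives the stated bound.
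\pe

\medskip
Theorems~\ref{thm:known} and \ref{thm:lower} together settle the problem of Section~\ref{sec:form}.

\begin{corj}\label{cor:iff}
Let $\lo<\hi$. For given $\cG$ and $(m_i)$, the following are equivalent.
\begin{enumerate}
\item[(i)] Assumption~\ref{ass:cut} holds.
\item[(ii)] Some regular algorithm with $y_i=x_i\in\R^{m_i}$ makes $z(t)$ converge exponentially to $z^*$ for every game in $\mathbb G$ and every initial state.
\item[(iii)] For each $\epsilon>0$, some regular algorithm with $y_i\in\R^{m_i}$ and arbitrary state dimensions achieves $\limsup_{t\to\infty}\|z(t)-z^*\|\le\epsilon$ for every game in $\mathbb G$ with $z^*\in[0,1]^n$ and every initial state.
\end{enumerate}
\end{corj}

\begin{remj}\label{rem:quadratic}
Theorem~\ref{thm:lower} cannot be proved with quadratic games alone. Take two agents that hear each other, with $n_1=1$ and $n_2>1$. If the game is quadratic, agent~1 can broadcast the $n+1$ coefficients of $\nabla_1J_1$. Agent~2 then runs gradient play for both and broadcasts only the decision of agent~1. This converges exponentially although $m_2=1<n_2$ violates \eqref{eq:cut}. Step~1 of Lemma~\ref{lem:main} is what rules out such delegation for general costs.
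\end{remj}

\begin{remj}
Regularity requires neither smoothness nor convergence of the internal states. Under their gain conditions, the unconstrained dynamics of \cite{gadjov2019} are regular, and so is \eqref{eq:tang} with $\xi_i^i$ fixed at its limit. Theorem~\ref{thm:lower} makes no claim about algorithms that are discontinuous or rely on a clock or on prescribed initial values. For example, the scheme of \cite{ren2026} uses a common clock to send one projection of a full estimate at a time.
\end{remj}

\section{Examples}\label{sec:ex}

In this section, the decisions are scalar. By Corollary~\ref{cor:iff}, the least common value of the $m_i$ on a strongly connected digraph is
\[
m^*(\cG)=\max_{\emptyset\ne S\subsetneq\cN}\Big\lceil\frac{N-|S|}{|\partial S|}\Big\rceil .
\]
If $\cG$ is $k$-connected, then each $S$ has $|\partial S|\ge k$ or $\partial S=\cN\setminus S$. Using singletons for the lower bound, we get
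\begin{align}\label{eq:mstar}
\Big\lceil\frac{N-1}{\min_i|\cN_i|}\Big\rceil\le m^*(\cG)\le\Big\lceil\frac{N-1}{k}\Big\rceil .
\end{align}
Thus $m^*=N-1$ on a directed cycle and $m^*=\lceil(N-1)/\log_2N\rceil$ on a hypercube.

For an explicit design, let $N=8$. Suppose that agent $i\le7$ hears all other agents except $i+1$, and agent $8$ hears all except agent $2$. With unit weights, this digraph is unbalanced. We use two auxiliary states,
\[
\dot w_1=-\alpha(w_1-z_3-\dots-z_8),\qquad \dot w_3=-\alpha(w_3-z_2).
\]
Agents $1$ and $8$ use $w_3$ for $z_2$. Each of the agents $2,\dots,7$ estimates its missing decision by subtracting the other five terms from $w_1$. Here $\kappa=\sqrt8$ and $\|C\|=\sqrt6$, so we may take $\chi=7$. The network has $10$ states, against $128$ for \eqref{eq:tang}. This is optimal, since by \eqref{eq:cut2} every agent must hear an auxiliary state of another agent.

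On typical digraphs, $m^*$ does not grow with $N$, and a gain linear in $N$ suffices.

\begin{corj}\label{cor:random}
Fix $0<p<1$, and let each edge of $\cG$ be present independently with probability $p$. With probability tending to one as $N\to\infty$, we have $m^*(\cG)=\lfloor1/p\rfloor+1$, and this value is attained by \eqref{eq:alg} with $K=0$ and $\chi=O(N)$. In particular, $m^*=3$ for almost all digraphs.
\end{corj}
\pb Put $r=\lfloor1/p\rfloor$. The in-degrees are independent, and each is below its mean $p(N-1)$ with probability tending to $1/2$. By \eqref{eq:mstar}, $m^*>1/p\ge r$ with probability tending to one.

For the upper bound, let $r_j=r$ for all $j$ and $K=0$. Let $B_{jk}=a_{jk}\zeta_{jk}$, where $a_{jk}$ is the indicator of $k\in\cN_j$ and the $\zeta_{jk}\in\R^r$ are independent standard Gaussian vectors. Then $C=B$. Put $\delta=((r+1)p-1)/2>0$ and fix $i$. By Hoeffding's inequality, $r|\cN_i|-|U_i|\ge\delta N$ except with probability exponentially small in $N$. Condition on such a set $\cN_i$. The blocks of $C_i$ remain independent with their original laws.

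Fix a column $k\in U_i$ and condition on the other columns. Let $\Pi$ be the projector onto the orthogonal complement of their span, so that $\mathrm{tr}\,\Pi\ge\delta N$. The squared distance from column $k$ to this span is $s_k=\zeta^\top\Lambda\Pi\Lambda\zeta$, where $\zeta$ is standard Gaussian and $\Lambda=\mathrm{diag}(a_{jk}I_r)_{j\in\cN_i}$. The trace $\tau=\mathrm{tr}(\Lambda\Pi\Lambda)$ is a sum of at most $N$ independent terms in $[0,r]$, with mean at least $p\delta N$. Hence $\tau\ge p\delta N/2$ except with exponentially small probability.

The eigenvalues $\mu_j$ of $\Lambda\Pi\Lambda$ lie in $[0,1]$. Given $\Lambda$, Markov's inequality applied to $\exp(-s_k/2)$ yields
\[
\Pr(s_k\le\tau/4)\le\exp(\tau/8)\prod\nolimits_j(1+\mu_j)^{-1/2}\le\exp(-\tau/8).
\]
By a union bound, $s_k\ge p\delta N/8$ for all $i$ and $k$ with probability tending to one. Then $(0,B)$ is admissible. The $k$th diagonal entry of $(C_i^\top C_i)^{-1}$ is $1/s_k$, so $\|C_i^\dagger\|^2\le\sum_k1/s_k\le8/(p\delta)$. We may thus take $\kappa=O(\sqrt N)$.

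Up to the order of its rows, $B$ is a stack of $r$ matrices of size $N\times N$, each with independent, centered, uniformly sub-Gaussian entries. Such a matrix has norm $O(\sqrt N)$ with probability tending to one \cite[Theorem~4.4.5]{vershynin2018}. Hence $\chi=O(N)$. Finally, Theorem~\ref{thm:known} and Corollary~\ref{cor:iff} give $m^*\le r+1$. The last assertion is the case $p=1/2$.
\pe

\section{Conclusion}\label{sec:con}

The signal dimensions that allow regular algorithms to solve all strongly monotone Lipschitz games over a digraph have been characterized by a cut condition. When it holds, exponential convergence is possible with no state beyond the broadcast signals, or with one more state per agent if the graph is unknown. When it fails, an explicit error remains for any number of private states. Open questions include the least gain compatible with the minimal dimensions, the exact order of this error, and the corresponding characterization for switching graphs and sparsely coupled games.

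\begin{thebibliography}{99}

\bibitem{ye2017}
M.~Ye and G.~Hu, ``Distributed Nash equilibrium seeking by a consensus based approach,'' {\em IEEE Trans. Autom. Control}, vol.~62, no.~9, pp.~4811--4818, 2017.

\bibitem{gadjov2019}
D.~Gadjov and L.~Pavel, ``A passivity-based approach to Nash equilibrium seeking over networks,'' {\em IEEE Trans. Autom. Control}, vol.~64, no.~3, pp.~1077--1092, 2019.

\bibitem{tang2020}
Y.~Tang, P.~Yi, Y.~Zhang, and D.~Liu, ``Nash equilibrium seeking over directed graphs,'' arXiv:2005.10495, 2020.

\bibitem{bianchi2020dir}
M.~Bianchi and S.~Grammatico, ``Nash equilibrium seeking under partial-decision information over directed communication networks,'' arXiv:2009.04981, 2020.

\bibitem{bianchi2020tv}
M.~Bianchi and S.~Grammatico, ``Fully distributed Nash equilibrium seeking over time-varying communication networks with linear convergence rate,'' arXiv:2003.10871, 2020.

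\bibitem{tatarenko2025}
T.~Tatarenko and A.~Nedi\'c, ``Fast distributed Nash equilibrium seeking in monotone games,'' arXiv:2507.11703, 2025.

\bibitem{cao2026}
G.~Cao and X.~Yin, ``Distributed omniscient observers for multi-agent systems: Design and applications,'' arXiv:2602.07300, 2026.

\bibitem{bianchi2022end}
M.~Bianchi and S.~Grammatico, ``The END: Estimation Network Design for games under partial-decision information,'' arXiv:2208.11377, 2022.

\bibitem{koshal2016}
J.~Koshal, A.~Nedi\'c, and U.~V. Shanbhag, ``Distributed algorithms for aggregative games on graphs,'' {\em Oper. Res.}, vol.~64, no.~3, pp.~680--704, 2016.

\bibitem{salehi2018}
F.~Salehisadaghiani and L.~Pavel, ``Distributed Nash equilibrium seeking in networked graphical games,'' {\em Automatica}, vol.~87, pp.~17--24, 2018.

\bibitem{chen2023}
X.~Chen, W.~Huo, Y.~Wu, S.~Dey, and L.~Shi, ``An efficient distributed Nash equilibrium seeking with compressed and event-triggered communication,'' arXiv:2311.13994, 2023.

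\bibitem{ren2026}
Z.~Ren, C.~Jiang, L.~Wang, Y.~Liu, and K.~Ding, ``Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels,'' arXiv:2608.12022, 2026.

\bibitem{ahlswede2000}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,'' {\em IEEE Trans. Inf. Theory}, vol.~46, no.~4, pp.~1204--1216, 2000.

\bibitem{koetter2003}
R.~Koetter and M.~M\'edard, ``An algebraic approach to network coding,'' {\em IEEE/ACM Trans. Netw.}, vol.~11, no.~5, pp.~782--795, 2003.

\bibitem{sundaram2008}
S.~Sundaram and C.~N. Hadjicostis, ``Distributed function calculation and consensus using linear iterative strategies,'' {\em IEEE J. Sel. Areas Commun.}, vol.~26, no.~4, pp.~650--660, 2008.

\bibitem{courtade2014}
T.~A. Courtade and R.~D. Wesel, ``Coded cooperative data exchange in multihop networks,'' {\em IEEE Trans. Inf. Theory}, vol.~60, no.~2, pp.~1136--1158, 2014.

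\bibitem{mount1974}
K.~Mount and S.~Reiter, ``The informational size of message spaces,'' {\em J. Econ. Theory}, vol.~8, pp.~161--192, 1974.

\bibitem{abelson1980}
H.~Abelson, ``Lower bounds on information transfer in distributed computations,'' {\em J. ACM}, vol.~27, no.~2, pp.~384--392, 1980.

\bibitem{jordan1987}
J.~S. Jordan, ``The informational requirements of local stability in decentralized allocation mechanisms,'' in {\em Information, Incentives, and Economic Mechanisms}. Minneapolis: University of Minnesota Press, 1987.

\bibitem{brockett1983}
R.~W. Brockett, ``Asymptotic stability and feedback stabilization,'' in {\em Differential Geometric Control Theory}, pp.~181--191. Boston: Birkh\"auser, 1983.

\bibitem{krasnoselskii1984}
M.~A. Krasnosel'skii and P.~P. Zabreiko, {\em Geometrical Methods of Nonlinear Analysis}. Berlin: Springer, 1984.

\bibitem{deimling1985}
K.~Deimling, {\em Nonlinear Functional Analysis}. Berlin: Springer, 1985.

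\bibitem{hurewicz1941}
W.~Hurewicz and H.~Wallman, {\em Dimension Theory}. Princeton: Princeton University Press, 1941.

\bibitem{bang2009}
J.~Bang-Jensen and G.~Gutin, {\em Digraphs: Theory, Algorithms and Applications}, 2nd ed. London: Springer, 2009.

\bibitem{vershynin2018}
R.~Vershynin, {\em High-Dimensional Probability}. Cambridge: Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
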